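# Polynomial-Time Prefetching via Black-Box Data Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A prefetcher guesses which pages a user will request next and loads them into cache ahead of time. Vitter and Krishnan obtained an optimal prefetcher for Markov sources by opening up the Ziv-Lempel compressor, and they argued that good compressors in general ought to be good predictors. We ask whether this is true of a compressor that cannot be opened up and that reports only the encoded length of a complete string. We show that it is. For every hidden Markov source, training sequences and calls to an arbitrary compressor can be turned in polynomial time into a character-by-character model whose expected code length, for the entire string, is at most $\epsilon$ bits more than the compressor's. The resulting prefetcher obeys essentially the bound that Vitter and Krishnan proved for Ziv-Lempel, and it makes no further calls to the compressor. The result extends to all sources whose canonical correlations between past and future have a bounded sum of $p$th powers, for some $p<2$. The exponent of the running time is then $O(1/(2-p))$. This order is optimal, and for $p=2$ such a conversion requires exponential time.

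## 1 Introduction

Suppose that a user accesses a sequence of pages, and that before each access we may load any $k$ pages into cache. An access to any other page is a *fault*. Vitter and Krishnan [ViK] showed how to minimize the fault rate by means of data compression. They regard the Ziv-Lempel compressor as a rule that assigns a probability to each possible next page, and they prefetch the $k$ most probable pages. If such a rule compresses to within $\delta$ bits per page of the entropy, the fault rate is within $\sqrt{(\ln 4)\delta}$ of optimal.

The principle behind their paper is more general than its construction. The principle is that a compressor cannot do well without knowing something about what comes next. The construction, like those of [FMG, KrV], needs a compressor that already contains next-character probabilities. Many compressors do not. They may sort the input, build a grammar for it, or read it several times. In this paper we ask whether, *for the sources considered in* [ViK], *every compressor can be efficiently turned into an equally good prefetcher.*

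Efficiency is the whole difficulty. A code with length function $f$ defines a probability distribution proportional to $2^{-f}$, and hence a predictor [Rya], but its conditional probabilities are sums of exponentially many terms. The usual shortcut is to append each candidate page and compare code lengths [DRD]. It has no guarantee. Padding the output by an erratic amount of up to $\sqrt n$ bits, on inputs of length $n$, hardly changes the compression rate but ruins the comparison. Nor can we dispense with the compressor. Markov sources can encode noisy parity [KMR], and prediction from samples alone is believed to require superpolynomial time [HJW, SKL].

The closest earlier work is by Mazor, Morgan, and Pass [MMP]. They convert any efficient *order-preserving* compressor into an equally good next-character model. They also show that, if one-way functions exist, some sources can be compressed optimally in polynomial time but cannot be predicted well in polynomial time. Thus either the compressor or the source must be restricted. We restrict only the source.

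For hidden Markov sources, Kakade, Krishnamurthy, Mahajan, and Zhang [KKM] give a polynomial-time learning algorithm that queries the exact probabilities of the source, in the spirit of [Ang]. Liu and Moitra [LiM] need only samples from its conditional distributions. In both cases the oracle answers truthfully about the source. A compressor is much weaker. It is good only on average, it may be off by $\delta n$ bits on every typical string, and it may behave arbitrarily on atypical ones.

We show that this weak oracle is enough. In fact our algorithm builds a model that passes any given black-box test of complete strings. Earlier boosting methods for sequence models [AGK, CaV] work with tests of the next character or of a window of upcoming characters.

Section 2 states our results. Section 3 describes the algorithm, and Section 4 analyzes it. In Section 5 we remove the need for separate training sequences, and in Section 6 we prove lower bounds.

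## 2 Source Models and Main Results

As in [ViK], pages are characters of an alphabet $A$ of size $\alpha\ge2$, the cache size is $k$, the empty string is $\lambda$, and $\sigma_i^j$ denotes characters $i$ through $j$ of $\sigma$. We write $\lg$ for the binary logarithm, $[\cdot]$ for the indicator of a relation, and $|c|$ for the Euclidean norm of a vector. Running times count operations on real numbers, including $\exp$ and $\ln$, and calls to the black box.

**Definition 1** A *source* is a distribution $P$ on $A^n$, with entropy $H(P)$ bits. We let $F_P$ be the expected number of faults per access of the best online prefetcher that knows $P$. A *compressor* is a function $f:A^n\to[0,\infty)$ with $\sum_\sigma 2^{-f(\sigma)}\le1$, such as the length function of a uniquely decodable code. Its *redundancy* is $\delta=(E_Pf-H(P))/n$.

**Definition 2** A *model* is a distribution $Q$ on $A^n$, given by a data structure from which the next-character probabilities $Q(a\mid x)$ can be computed with no samples and no black-box calls. Having seen $x$, the *prefetcher of $Q$* loads the $k$ pages $a$ with the largest values of $Q(a\mid x)$.

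A *hidden Markov source* has $s$ states and an arbitrary initial distribution. At each step it draws a page and a next state from a joint distribution that depends only on the current state. The Markov sources of [ViK] are the case in which the state and the page determine the next state, and for them $F_P$ is the quantity called $F_M(n)$ there. Our main theorem covers a larger class, defined through the canonical correlations between past and future (compare [Aka]).

**Definition 3** For a *cut* $0\le t\le n$, let $P_t^-$ and $P_t^+$ be the distributions of $\sigma_1^t$ and $\sigma_{t+1}^n$. On their supports define the matrix
$$K_t(x,y)=\frac{P(xy)}{\sqrt{P_t^-(x)P_t^+(y)}}.$$
The source has *$p$-width at most $s$* if, at every cut, the singular values $\kappa_1,\kappa_2,\ldots$ of $K_t$ satisfy $\sum_j\kappa_j^p\le s$.

The matrix $K_t$ represents conditional expectation, so its largest singular value is 1. For a hidden Markov source, $K_t$ has rank at most $s$, and therefore the $p$-width is at most $s$ for every $p$. Sources with infinitely many states can also have small width. If pages are emitted from the states of a stationary Markov chain, then $K_t$ factors through the transition operator of the chain by way of two contractions. For example, a hidden random walk on the circle, whose step distribution has Fourier coefficients $O(|j|^{-c})$, has bounded $p$-width for all $p>1/c$.

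**Theorem 1** *Let $0<p<2$ and $0<\epsilon,\beta<1$. There is a randomized algorithm that, given $s$, independent samples from a source $P$ of $p$-width at most $s$, and calls to any compressor $f$, runs in time $(n\alpha s/\epsilon\beta)^{O(1/(2-p))}$ and with probability at least $1-\beta$ outputs a model $Q$ such that*
$$E_P\lg\frac1{Q(\sigma)}\le E_Pf(\sigma)+\epsilon.$$
*The model can be evaluated within the same time bound. For every cache size, the expected fault rate of its prefetcher is at most*
$$F_P+\sqrt{(\ln4)(\delta+\epsilon/n)},$$
*where $\delta$ is the redundancy of $f$.*

The prefetcher of [ViK] learns from the one sequence that it serves. We can do the same, with no assumption of stationarity or mixing.

**Theorem 2** *There is a randomized online prefetcher that, given $s$ and calls to a compressor $f$ on $A^n$, takes time $\mathrm{poly}(n,s,\alpha)$ per access and has the following property. Let $P$ be the distribution of the first $bn$ accesses of a hidden Markov source with at most $s$ states, where $b\ge b_0=\mathrm{poly}(n,s,\alpha)$. Let $\delta$ be the redundancy obtained by applying $f$ to each of the $b$ blocks of length $n$. Then the expected fault rate is at most*
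$$F_P+\sqrt{(\ln 4)\Big(\delta+\frac{O(\lg (ns\alpha))}{n}\Big)}.$$

**Corollary 1** *Suppose that a family of hidden Markov sources has a polynomial-time compressor whose redundancy, from every start state, is at most $\epsilon$ once $n\ge\mathrm{poly}(s,\alpha,1/\epsilon)$. Then the family has a prefetcher that takes time $\mathrm{poly}(s,\alpha,1/\epsilon)$ per access and whose expected fault rate is within $\epsilon$ of optimal after $\mathrm{poly}(s,\alpha,1/\epsilon)$ accesses.*

Both theorems follow from a more general one. A *test* is a black box that receives a model $Q$ and a string $\sigma\in A^n$ and returns a number $T(Q,\sigma)\in[0,1]$.

**Theorem 3** *Under the assumptions and time bounds of Theorem 1, with any test $T$ in place of the compressor, we can find with probability at least $1-\beta$ an everywhere positive model $Q$ such that*
$$E_{\sigma\sim P}\,T(Q,\sigma)\le E_{\sigma\sim Q}\,T(Q,\sigma)+\epsilon.$$

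Thus any method of telling a hidden Markov source apart from its bad models yields a method of learning it. The test $T=[P(\sigma)>Q(\sigma)]$ recovers the result of [KKM] for exact probabilities.

Finally, we show that the restriction $p<2$ and the order of the exponent in Theorem 1 are both necessary.

**Theorem 4** *For $0<p<2$, every algorithm with the guarantee of Theorem 1 needs more than $\frac14(s/2)^{4/(2-p)}$ samples and calls in total, for arbitrarily large $s$, on instances with $\alpha=2$, $n=O_p(\lg s)$, and $\epsilon=\beta=n^{-2}$. For $p=2$ it needs more than $2^{n-2}$, even when $s=2$.*

## 3 A Prefetching Algorithm Based on a Black Box

We describe the algorithm of Theorem 3. The natural approach is boosting. If the test tells the current model from the source, then completing a prefix with the model and applying the test gives a weak hint about the next page. But a model that uses the hint must run its predecessor many times per prediction, so the cost is multiplied in every round.

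We avoid this by keeping two kinds of functions. *Features* depend on the past and never call the black box. The width bound limits how many we need. *Guesses* depend on the future. They may call the black box and earlier guesses, but they call earlier guesses only on suffixes of their own argument, so their costs add from round to round. The model itself is a table of numbers that is rebuilt in each round.

The parameters are
$$\eta=\frac{\epsilon^2}{100n},\qquad L=\frac{3s}{\eta^3},\qquad B=\frac{3L}{\eta},\qquad \gamma=\frac12\Big(\frac{\eta}{Bs}\Big)^{2(2+p)/(2-p)},$$
$$d=\Big\lceil\frac{18s}{\gamma^2}\Big\rceil,\qquad R=\frac{3\sqrt d}{\gamma},\qquad\tau=\frac{\eta}{4\alpha LR\sqrt d}.$$
In this section and the next, "polynomial" means bounded by $(n\alpha s/\epsilon\beta)^{O(1/(2-p))}$. The sample size $N$ is a sufficiently large polynomial. When a cut $t$ is understood, $X=\sigma_1^t$ and $Y=\sigma_{t+1}^n$ are the two parts of one string $\sigma\sim P$. We write $E_th$ for $E\,h(Y)$.

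**Features and guesses.** At each cut $t$ we keep a list of features $\phi:A^t\to[-1,1]$, which initially contains only the constant 1. The *targets* at cut $t$ are

- the features at cut $t$, and
- if $t\ge1$, the functions $\phi(\sigma_1^{t-1})[\sigma_t=a]$, for each feature $\phi$ at cut $t-1$ and each $a\in A$.

Each target $\psi$ has a guess $\hat\psi:A^{n-t}\to[-1,1]$, which is 0 when the target is created. The one exception is the target at cut 0, whose guess is the constant 1. We write $u_t(y)$ for the vector of guesses for the targets of the first kind. We write $v_{t,a}(y)$ for the vector of guesses for the targets of the second kind with character $a$.

**Definition 4** A function $h:A^{n-t}\to[-1,1]$ is *balanced at $t$* if every target $\psi$ at cut $t$ satisfies
$$\big|E[(\psi(X)-\hat\psi(Y))\,h(Y)]\big|\le\tau.$$

To *check* $h$, we estimate each of these expectations to within $\tau/4$ by an average over fresh samples. If an estimate exceeds $3\tau/4$ in absolute value, we add $\pm(\tau/2)h$ to the corresponding guess, with the sign of the estimate. We then clip the guess to $[-1,1]$ and end the round. This is the update used in the regularity lemma of [TTV]. The guess at cut 0 is exact and is never updated.

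**The model.** For each $1\le t\le n$ we draw $N$ fresh strings from $P_t^+$ and tabulate $u_t$ and all the $v_{t,a}$ on them. We write $\hat E_t$ for the average over this table.

The model assigns to each prefix $x\in A^t$ a vector $c_x$, with one entry for each feature at cut $t$. The function $\ell_x(y)=c_x\cdot u_t(y)$ plays the role of the ratio $P(y\mid x)/P_t^+(y)$. We start with $c_\lambda=1$. For $x\in A^{t-1}$ and $z=xa$, we define
$$r_z(y)=\max\{0,\;c_x\cdot v_{t,a}(y)\},\qquad \pi_z=\text{the least multiple of }\eta/\alpha\text{ exceeding }\hat E_tr_z,$$
$$Q(a\mid x)=\frac{\pi_{xa}}{\sum_{b\in A}\pi_{xb}},\qquad q_z(y)=\frac{r_z(y)}{\pi_z}+\eta.$$
Thus $q_z$ is the ratio after conditioning on $a$, and $\hat E_tq_z\le1+\eta$.

To express $q_z$ in the features at cut $t$, we project in relative entropy, an idea that we take from [LiM]. Let
$$D(\ell,q)=\max_{|g|\le B}\{g\ell-q(e^g-1)\},\qquad \Phi_z(c)=\hat E_tD(c\cdot u_t,\,q_z)+\frac{|c|^2}{2R^2}.$$
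The function $D$ is nonnegative and convex in $\ell$. Let $m$ be $\ell$ clipped to the interval $[qe^{-B},qe^B]$. The maximum is attained at $g=\ln(m/q)$, which is also $\partial D/\partial\ell$. We choose $c_z$ so that
$$|\nabla\Phi_z(c_z)|\le\eta/R.\tag{1}$$
We write $m_z(y)$ and $g_z(y)$ for the values of $m$ and $g$ at $(\ell_z(y),q_z(y))$, and we put $m_\lambda=\ell_\lambda=1$.

The function $\Phi_z$ is $R^{-2}$-strongly convex. As long as there are at most $d$ features, its gradient has Lipschitz constant at most $\Lambda=de^B/\eta+1$. Its minimizer has norm at most $2R$, by the proof of Lemma 1 below. Since $\ln\Lambda$ is polynomial, the ellipsoid method [GLS] finds in polynomial time a point that satisfies (1) and lies on a fixed grid of mesh $\eta/(R\Lambda\sqrt d)$. We take that point as $c_z$. Computing $Q$ requires only the tables.

**The functions to be checked.** We pass the test backward through the projections by defining functions $W_t:A^n\to(0,L]$ as follows:
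$$W_n(\sigma)=1+\epsilon\,T(Q,\sigma),\qquad W_{t-1}(zy)=\min\{L,\;e^{g_z(y)}W_t(zy)\}\quad(z\in A^t).\tag{2}$$
For $x\in A^t$ with $t<n$, we define two functions on $A^{n-t}$:
$$h_x(y)=W_t(xy)/L,\qquad h'_x(ay)=[\,r_{xa}(y)>0\,].$$
We call $x$ *sound* if each $h\in\{h_x,h'_x\}$ is balanced at $t$ and each of its sections $y\mapsto h(ay)$ is balanced at $t+1$. For $t\ge1$, $x\in A^t$, and $y\in A^{n-t}$, we also define
$$C_t(x,y)=E[\,g_X(y)\,g_x(Y)\,]/B^2.$$

**One round.**

1. Draw new tables. They define a model $Q$.
2. For all $0\le j\le t<n$, draw $N$ prefixes of length $t$, taking the first $j$ characters from $P$ and continuing with $Q$. For each prefix, check the $2(\alpha+1)$ functions in the definition of soundness.
3. For all $1\le t\le n$, draw $N$ pairs $(x,y)$ from the product $P_t^-\times P_t^+$. For each pair, check $g_x/B$ at cut $t$, and then estimate $C_t(x,y)$ to within $\gamma/4$. If the estimate is at least $3\gamma/4$ in absolute value, append the feature $z\mapsto g_z(y)/B$ at cut $t$ and end the round.
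4. If the round has not yet ended, output $Q$.

The algorithm gives up if a list would exceed $d$ features, or if the number of rounds would exceed $1+nd+4(n+1)(\alpha+1)d/\tau^2$.

## 4 Analysis of the Prefetcher

In Section 4.1 we show that the algorithm reaches Step 4 in polynomial time. In Section 4.2 we show that its output passes the test, and hence compresses well. Section 4.3 turns this into a bound on faults.

### 4.1 Bounds on Running Time

**Lemma 1** *For every $z\in A^t$ with $t\ge1$,*
$$|c_z|\le2R,\qquad\hat E_tm_z\le1+2\eta,\qquad\hat E_t|m_z-\ell_z|\le2/B,\qquad|\hat E_t[g_zu_t]|\le2/R.$$

*Proof:* We drop the subscripts and put $\mu=|c|/R$. We have $\nabla\Phi=\hat E[gu]+c/R^2$. Taking the inner product with $c$ and using (1) gives $\hat E[g\ell]\le\eta\mu-\mu^2$. Pointwise,
$$g\ell-m+q=g(\ell-m)+D(m,q)\ge B|\ell-m|,$$
because $g=B$ when $\ell>m$ and $g=-B$ when $\ell<m$. Averaging, we get
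$$B\,\hat E|\ell-m|+\hat Em\le1+\eta+\eta\mu-\mu^2=(1+\eta-\mu)(1+\mu).$$
The left side is nonnegative, so $\mu\le1+\eta$. The right side is at most $1+2\eta$, which gives the second and third bounds. Finally, $|\hat E[gu]|\le(\mu+\eta)/R\le 2/R$. □

We call a run of the algorithm *accurate* if the following hold in every round.

- (a) For all $t\ge1$ and $z\in A^t$, the averages $\hat E_t$ and $E_t$ differ by at most $\tau$ on $r_z$, on $m_z$, on $|m_z-\ell_z|$, and on each coordinate of $g_zu_t$.
- (b) Every estimate has its stated precision.
- (c) Whenever the unsound prefixes in Step 2, or the pairs with $|C_t|\ge\gamma$ in Step 3, have probability at least $\gamma^2$ under the distribution being sampled, one of them is among the $N$ draws.

**Lemma 2** *With polynomial sample sizes, the run is accurate with probability at least $1-\beta$.*

*Proof:* The guesses are fixed before the tables are drawn. Given the guesses, the functions in (a) for $z=xa$ are determined by $a$, $c_x$, $\pi_z$, and $c_z$. The two vectors are grid points of norm at most $2R$, except that $c_\lambda=1$. The number $\pi_z$ is a multiple of $\eta/\alpha$ that is at most $2R\sqrt d+1$. Hence these functions belong to a family that does not depend on the tables or on $N$, and the logarithm of its size is polynomial. They are polynomially bounded, since $m_z$ lies between $\ell_z$ and $q_z$. Hoeffding's inequality and a union bound give (a). Each instance of (c) fails with probability at most $e^{-\gamma^2N}$, and Hoeffding's inequality gives (b). The number of rounds is polynomial. □

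From now on we assume that the run is accurate. Since $\tau\le\min\{1/B,\;\eta/\alpha,\;1/(2R)\}$, Lemma 1 and (a) give
$$E_tm_z\le1+3\eta,\qquad E_t|m_z-\ell_z|\le\frac\eta L,\qquad\pi_z\le E_tr_z+\frac{2\eta}\alpha,\qquad\|E_t[g_zu_t]\|_\infty\le\frac3R.\tag{3}$$
The first two bounds also hold for $z=\lambda$. Because $\kappa_j\le 1$, the Frobenius norm of $K_t$ satisfies
$$\|K_t\|_F^2=\sum_j\kappa_j^2\le s.\tag{4}$$

The next lemma is a determinant argument of the kind used for low-rank decision processes [JKA].

**Lemma 3** *Fewer than $d$ features are appended at each cut.*

*Proof:* Suppose that Step 3 produces features $\phi_1,\ldots,\phi_d$ at cut $t$. Let $h_j$ be the function $g_x/B$ that was checked just before $\phi_j$ was produced. Then
$$|E[\phi_j(X)h_j(Y)]|=|C_t(x,y)|\ge\gamma/2.$$
The function $h_j$ passed its check, so it was balanced. By the last bound in (3), every $i<j$ satisfies
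$$|E[\phi_i(X)h_j(Y)]|\le\tau+\frac3{RB}\le\frac1R.$$

Let $a_i=\sqrt{P_t^-}\,\phi_i$ and $b_j=\sqrt{P_t^+}\,h_j$, which are vectors of norm at most 1, and let $w_i=K_t^{\mathsf T}a_i$. Then $E[\phi_i(X)h_j(Y)]=w_i\cdot b_j$. Put $\Sigma_j=(\gamma^2/8)I+\sum_{i<j}w_iw_i^{\mathsf T}$. We have
$$b_j^{\mathsf T}\Sigma_jb_j\le\frac{\gamma^2}8+\frac d{R^2}\le\frac{\gamma^2}4\le(w_j\cdot b_j)^2.$$
By the Cauchy-Schwarz inequality, $w_j^{\mathsf T}\Sigma_j^{-1}w_j\ge1$, and so $\det\Sigma_{j+1}\ge2\det\Sigma_j$.

Let $\omega_1,\omega_2,\ldots$ be the singular values of the matrix $(w_1,\ldots,w_d)=K_t^{\mathsf T}(a_1,\ldots,a_d)$. Their sum is at most the product of the Frobenius norms of the two factors, which by (4) is at most $\sqrt{sd}$. Since $\ln(1+x^2)\le x$ for $x\ge0$,
$$d\ln2\le\sum_i\ln\Big(1+\frac{8\omega_i^2}{\gamma^2}\Big)\le\frac{\sqrt{8sd}}\gamma.$$
This gives $d<17s/\gamma^2$, contrary to the choice of $d$. □

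**Lemma 4** *The algorithm runs in polynomial time, and in an accurate run it reaches Step 4.*

*Proof:* The quantity $E(\psi(X)-\hat\psi(Y))^2$ is at most 1 when the target $\psi$ is created. When $\hat\psi$ is updated, the expectation in Definition 4 has absolute value at least $\tau/2$ and the same sign as its estimate. The update therefore lowers this quantity by at least $\tau^2/2-\tau^2/4$, and clipping cannot raise it. Each guess is thus updated at most $4/\tau^2$ times. By Lemma 3 there are at most $(n+1)(\alpha+1)d$ targets. Every round but the last updates a guess or appends a feature, so the algorithm does not give up.

It remains to show that features and guesses can be evaluated in polynomial time. We keep the tables of all past rounds. A feature $z\mapsto g_z(y)/B$ is computed from the tables of its round and from the numbers $u_t(y)$ and $v_{t,a}(y)$ of that round, which we store with it.

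A guess is stored as its list of updates. Given a string $y$, we compute the values of all guesses on all suffixes of $y$ together, by replaying the updates in order. To replay an update we must evaluate its function $h$ on one suffix $y'$ of $y$. By (2) and Steps 2 and 3, this needs

- at most one run of that round's model, on a stored prefix followed by $y'$;
- at most one call to $T$; and
- the values that the guesses had in that round on suffixes of $y'$.

The replay has the last of these at hand. Each update therefore adds a fixed polynomial to the cost. □

### 4.2 Bounds on Compression

We now consider the last round. Every check passed and no feature was appended. By (b) and (c), each distribution in Step 2 gives the unsound prefixes probability less than $\gamma^2\le\eta/L$. Likewise, $|C_t|\ge\gamma$ has probability less than $\gamma^2$ under $P_t^-\times P_t^+$. Writing $E_\times$ for expectation under this product, and using $|C_t|\le1$, we get
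$$E_\times C_t^2\le2\gamma^2.\tag{5}$$

We do not need the corrections $g_z$ made by the projections to be small. We need only that they average to nearly zero on real data. This is the one place where we use $p<2$.

**Lemma 5** *At every cut $t\ge1$ we have $|E\,g_X(Y)|\le\eta$.*

*Proof:* Let $G(x,y)=\sqrt{P_t^-(x)P_t^+(y)}\;g_x(y)/B$, so that $\|G\|_F\le1$. Let $M=GK_t^{\mathsf T}$. Multiplying out, we find
$$\operatorname{tr}M=E\,g_X(Y)/B,\qquad(GK_t^{\mathsf T}G)(x,y)=\sqrt{P_t^-(x)P_t^+(y)}\;C_t(x,y).$$
Let $\mu_1,\mu_2,\ldots$ be the eigenvalues of $M$, and let $\mu$ be the largest of their absolute values. Since $K_t$ has operator norm 1, (5) gives
$$\mu^2\le\|M^2\|\le\|GK_t^{\mathsf T}G\|_F\le2\gamma.$$

Put $r=2p/(2+p)<1$, and let $\omega_j$ be the singular values of $G$. With $\omega_j$ and $\kappa_j$ in decreasing order, the inequalities of Weyl and Horn [HoJ, Section 3.3] state that $\sum_j|\mu_j|^r\le\sum_j(\omega_j\kappa_j)^r$. Since $r/2+r/p=1$, Hölder's inequality bounds this sum by $(\sum\omega_j^2)^{r/2}(\sum\kappa_j^p)^{r/p}\le s$. Since $1-r=(2-p)/(2+p)$,
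$$|\operatorname{tr}M|\le\mu^{1-r}\sum_j|\mu_j|^r\le(2\gamma)^{(1-r)/2}\,s=\eta/B.\qquad\square$$

For $x\in A^t$ define
$$V(x)=E_t[\,m_x(Y)\,W_t(xY)\,].$$
By (3), $0\le V(x)\le2L$. At the two ends we have $V(\lambda)=E_PW_0$, and $V(\sigma)\le(1+3\eta)W_n(\sigma)$ for $\sigma\in A^n$. The factors $e^{g_z}$ in (2) were chosen so that $V$ can hardly decrease, on average, when the model appends a character.

**Lemma 6** *If $x\in A^t$ is sound, then*
$$V(x)\le(1+7\eta)\sum_aQ(a\mid x)V(xa)+2\eta.$$

*Proof:* Let $h$ be $h_x$ or $h'_x$. Every feature $\phi$ at cut $t$ satisfies
$$E[\phi(\sigma_1^t)\,h(\sigma_{t+1}^n)]=\sum_aE\big[\phi(\sigma_1^t)[\sigma_{t+1}=a]\,h(a\sigma_{t+2}^n)\big].$$
By soundness, we may replace each of the $\alpha+1$ targets in this identity by its guess, at a cost of $\tau$ each. We then combine the features with coefficients $c_x$. Since $(\alpha+1)\tau\|c_x\|_1\le4\alpha\tau R\sqrt d=\eta/L$, we get
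$$\Big|E_t[\ell_xh]-\sum_aE_{t+1}\big[(c_x\cdot v_{t+1,a}(Y))\,h(aY)\big]\Big|\le\eta/L.\tag{6}$$

First take $h=h'_x$. The sum in (6) is then $\sum_aE_{t+1}r_{xa}$. By (3),
$$\sum_a\pi_{xa}\le E_t[\ell_xh'_x]+\frac\eta L+2\eta\le E_tm_x+\frac{2\eta}L+2\eta\le1+7\eta.$$
Hence $\pi_{xa}\le(1+7\eta)Q(a\mid x)$.

Now take $h=h_x$. By (3) and (6),
$$V(x)\le E_t[\ell_x(Y)W_t(xY)]+\eta\le\sum_aE_{t+1}\big[(c_x\cdot v_{t+1,a}(Y))\,W_t(xaY)\big]+2\eta.$$
For every $y$ we have $c_x\cdot v_{t+1,a}(y)\le\pi_{xa}q_{xa}(y)$ and $0<W_t(xay)\le e^{g_{xa}(y)}W_{t+1}(xay)$. Since $q_{xa}e^{g_{xa}}=m_{xa}$, the term for $a$ is at most $\pi_{xa}V(xa)$. □

*Proof of Theorem 3:* By Lemmas 2 and 4, it suffices to prove the inequality in an accurate run.

Let $\mathcal H_j$ be the distribution on $A^n$ that takes $j$ characters from $P$ and continues with $Q$. For $t\ge j$, let $V_t$ be the mean of $V(\sigma_1^t)$ under $\mathcal H_j$. For $t<n$, the unsound prefixes contribute at most $2L\cdot\eta/L$ to this mean, so Lemma 6 gives $V_t\le(1+7\eta)V_{t+1}+4\eta$. Using $W_n\le2$ and $n\eta\le1/100$, we obtain for all $0\le j\le n$
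$$E_{x\sim P_j^-}V(x)\le e^{10n\eta}\big(E_{\mathcal H_j}W_n+4n\eta\big)\le E_{\mathcal H_j}W_n+27n\eta\le3.\tag{7}$$
For $j=0$ this says that
$$E_PW_0\le1+\epsilon\,E_QT+27n\eta.\tag{8}$$

We next show that the truncation in (2) costs little. Fix $t\ge1$, and let $Z(x,y)=e^{g_x(y)}W_t(xy)/L$. Since $q_x\ge\eta$, we have $e^{g_x}\le m_x/\eta$. Hence (7) gives $E_\times Z\le3/(\eta L)$. Write $\ln_+Z=\max\{0,\ln Z\}$, and note that $(\ln_+Z)^2\le Z$. The density of $P$ with respect to $P_t^-\times P_t^+$ has mean square $\|K_t\|_F^2\le s$. By the Cauchy-Schwarz inequality,
$$E\ln_+Z(X,Y)\le\sqrt{3s/(\eta L)}=\eta.$$

By (2), $\ln W_{t-1}(XY)=\ln W_t(XY)+g_X(Y)-\ln_+Z(X,Y)$. Taking expectations, applying Lemma 5, and summing over $t$, we get
$$E_P\ln W_0\ge E_P\ln W_n-2n\eta\ge\epsilon\,E_PT-\epsilon^2/2-2n\eta.$$
Since $\ln W_0\le W_0-1$, comparison with (8) gives
$$E_PT\le E_QT+\frac\epsilon2+\frac{29n\eta}\epsilon\le E_QT+\epsilon.\qquad\square$$

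A compressor supplies a test: we compare its code length with the model's.

**Lemma 7** *Let $0<\theta\le1/2$. With probability at least $1-\beta$, the algorithm of Theorem 3, run with accuracy $\theta^2$ and the test $T(Q,\sigma)=\min\{1,\;\theta2^{-f(\sigma)}/Q(\sigma)\}$, outputs a model for which $S=\min\{1/\theta,\;2^{-f}/Q\}$ satisfies*
$$E_PS\le1+\theta,\qquad{\Pr}_P[S=1/\theta]\le2\theta.$$

*Proof:* We have $E_QT\le\theta\sum_\sigma2^{-f(\sigma)}\le\theta$. Hence $\theta E_PS=E_PT\le\theta+\theta^2$. The second bound follows from Markov's inequality. □

### 4.3 Bounds on Fault Rate

The following lemma is the argument of [ViK, Section 4.2], which applies to any source.

**Lemma 8** [ViK] *If $E_P\lg(1/Q)\le H(P)+n\delta'$, then the prefetcher of $Q$ has expected fault rate at most $F_P+\sqrt{(\ln4)\delta'}$.*

*Proof:* After a prefix $x$, the excess probability of a fault is at most $\sum_a|P(a\mid x)-Q(a\mid x)|$ [ViK, Lemma 5]. By Pinsker's inequality, the square of this sum is at most $\ln 4$ times the relative entropy, in bits, of $P(\cdot\mid x)$ with respect to $Q(\cdot\mid x)$. By the chain rule, the expectations of these relative entropies sum to at most $n\delta'$. The claim follows from the concavity of the square root. □

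*Proof of Theorem 1:* We apply Lemma 7 with $\theta=\epsilon/(7n\lg\alpha)$ and output $Q'=(1-\theta)Q+\theta\alpha^{-n}$. This is a model, since it gives a prefix $x\in A^t$ the probability $(1-\theta)Q(x)+\theta\alpha^{-t}$.

If $S<1/\theta$, then $2^{-f}/Q'\le S/(1-\theta)$. If $S=1/\theta$, then $2^{-f}/Q'\le\alpha^nS$. In both cases,
$$\ln\frac{2^{-f}}{Q'}\le\ln S+2\theta+(n\ln\alpha)[S=1/\theta].$$
By Lemma 7 and the inequality $\ln S\le S-1$, the expectation under $P$ is at most $3\theta+2\theta n\ln\alpha\le\epsilon\ln2$. This is the bound on code length. The bound on fault rate follows from Lemma 8. □

## 5 The Single-Sequence Model

The blocks of one access sequence are dependent, and the source may enter new states at any time. We handle both problems by conditioning on the states at the block boundaries and retraining periodically.

*Proof of Theorem 2:* Let $U=\lceil5n\lg\alpha\rceil$, $J=s^2U$, and $\theta=1/(2JU)$. Let $M$ bound the number of samples used in Lemma 7 with $p=1$, width $s^3$, and $\beta=1/U$. An *epoch* consists of $M^2U$ consecutive blocks, and a *phase* consists of $J$ epochs.

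At the end of epoch $j$ of a phase, we draw $M$ of its blocks uniformly with replacement and use them in Lemma 7 to train a model $Q_j$. (If the algorithm gives up, we take $Q_j$ to be uniform.) Each block of epoch $j$ is served by the prefetcher of the equal-weight mixture of $Q_1,\ldots,Q_{j-1}$ and the uniform distribution. At the end of a phase we discard all models.

Call a block $\sigma$ *bad* if no model $Q_i$ from an earlier epoch of its phase has $Q_i(\sigma)>\theta2^{-f(\sigma)}$. The mixture codes $\sigma$ in at most
$$f(\sigma)+\lg(J/\theta)+(n\lg\alpha)[\sigma\text{ is bad}]\tag{9}$$
bits.

The *type* of a block is the pair of states at its two ends. Condition on the types of all blocks. The blocks are then independent, and a block of type $\zeta$ has a distribution $P_\zeta$ that depends only on $\zeta$. At each cut, the matrix $P_\zeta(xy)$ has rank at most $s$. Let $\bar P_i$ be the average of the distributions of the blocks in epoch $i$. It is a mixture of at most $s^2$ distributions $P_\zeta$, so its 1-width is at most $s^3$.

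The training blocks of epoch $i$ can be coupled with independent samples from $\bar P_i$ so that the two differ only if some block is drawn twice. That event has probability at most $1/U$. Hence $Q_i$ satisfies the conclusion of Lemma 7 for $\bar P_i$, except with probability at most $2/U$.

Call a type *common* in an epoch if at least a $1/J$ fraction of the epoch's blocks have that type. Every block of a complete phase falls into at least one of three classes.

- Its type is not common in its own epoch. Such blocks form a fraction at most $s^2/J=1/U$.
- Its own epoch is the first of the phase in which its type is common. There are at most $s^2$ such epochs, so these blocks also form a fraction at most $1/U$.
- Its type $\zeta$ was common in an earlier epoch $i$ of the phase. Then $P_\zeta\le J\bar P_i$, and the block is independent of $Q_i$. It is bad with probability at most $2/U+2\theta J=3/U$.

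The expected fraction of bad blocks in a complete phase is therefore at most $5/U$, so the last term of (9) averages at most one bit per block. An incomplete final phase adds at most one more bit per block, provided that $b\ge b_0=JM^2U\,n\lg\alpha$. The expected code length per block thus exceeds that of $f$ by at most
$$\lg(J/\theta)+2=4\lg s+3\lg U+3=O(\lg(ns\alpha)).$$
For each outcome of its random choices, our procedure defines a model on $A^{bn}$. We apply Lemma 8 to that model and average, again using concavity. □

*Proof of Corollary 1:* Conditioning on states cannot increase entropy. Hence $H(P)$ is at least the sum, over the blocks, of the entropy of the block given its start state. The redundancy $\delta$ in Theorem 2 is therefore at most the largest redundancy from any start state. For a suitable $n=\mathrm{poly}(s,\alpha,1/\epsilon)$, the square root in Theorem 2 is at most $\epsilon/2$. A final partial block adds at most $1/b$ to the excess fault rate, which is at most $\epsilon/2$ once $b\ge2/\epsilon$. □

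## 6 Lower Bounds

In this section $A=\{0,1\}$ and $k=1$.

*Proof of Theorem 4:* Choose $h:A^{n-1}\to A$ uniformly at random. The source emits a uniform string $w\in A^{n-1}$ followed by $h(w)$. The compressor encodes $w\,h(w)$ as $w$ whenever $w\ne0^{n-1}$, and it encodes every other string $\sigma$ as $0^{n-1}\sigma$. This is a prefix code with redundancy $\delta=2^{1-n}$.

At a cut $t<n$, write the future as $ya$, where $a$ is the last character. Since $P(xya)\le P(x)P(y)$,
$$\sum_j\kappa_j^2=\sum_{x,y,a}\frac{P(xya)^2}{P(x)P(ya)}\le\sum_{y,a}P(y)\le2.$$
The rank of $K_t$ is at most $2^{n/2}$, and at $t=n$ it is 1. By Hölder's inequality, for $0<p\le2$ the $p$-width is at most
$$s=2^{1+n(2-p)/4}.$$

Each sample and each call reveals at most one value of $h$. After $2^{n-2}$ of them, at least half of the values of $h$ are still uniformly random given everything the algorithm has seen. The prefetcher it outputs therefore faults on the last access with probability at least $1/4$, whereas the optimal prefetcher never does. On each earlier access every prefetcher faults with probability $1/2$. So for some $h$ the expected excess fault rate is at least $1/(4n)$.

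With $\epsilon=\beta=n^{-2}$, the guarantee of Theorem 1 would make the expected excess $O(n^{-3/2})$. Hence more than $2^{n-2}$ samples and calls are needed when $n$ is large. For $p<2$ this number equals $\frac14(s/2)^{4/(2-p)}$, and for $p=2$ we have $s=2$. □

Theorem 4 concerns prefetchers that stop calling the compressor after training. A nearly linear dependence on the number of states remains necessary even if the calls may continue.

**Theorem 5** *Let $n$ be even and let $\nu\le2^{n/8}$. Suppose that a prefetcher receives at most $\nu/4$ samples and makes at most $2^{n/8}$ calls to $f$, at any times. Then there is a Markov source with at most $\nu n+1$ states, together with a compressor satisfying $E_Pf\le\lg\nu+2$, on which $F_P\le(\lg\nu)/n$ but the prefetcher's expected fault rate is at least $3/16-2^{-n/4}$.*

*Proof:* Choose $\nu$ words of $A^n$ independently and uniformly. The source emits one of them at random, and its states are the nodes of their trie. Let $f$ be $1+\lceil\lg\nu\rceil$ on these words and $1+n$ elsewhere. Each fault of the optimal prefetcher at least halves the number of words consistent with the past, so $F_P\le(\lg\nu)/n$.

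Consider an imaginary run in which calls are answered as if the sampled words were the only ones. During the first $n/2$ accesses, the last $n/2$ characters of each unsampled word are uniform and independent of everything seen. Some call equals an unsampled word with probability at most $2^{n/8}\nu2^{-n/2}\le2^{-n/4}$. Otherwise the real and imaginary runs agree on these accesses. The word being served is unsampled with probability at least $3/4$. In that case each of the first $n/2$ accesses of the imaginary run faults with probability $1/2$. Averaging over the choice of words proves the claim. □

## 7 Conclusions

For Markov sources, the principle of [ViK] holds for every compressor. Whatever savings a compressor achieves on average, by whatever means, can be realized one character at a time with polynomial overhead and then used for prefetching. The polynomials in our analysis have high degree, and we make no claim that the algorithm is practical.

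Two questions remain open. Theorem 4 does not rule out a polynomial-time prefetcher for sources of bounded 2-width that keeps calling the compressor as it runs. It would also be interesting to know how few calls suffice for a Markov source with $s$ states.

## References

[Aka] H. Akaike, "Markovian Representation of Stochastic Processes by Canonical Variables," *SIAM Journal on Control* 13 (1975).

[AGK] D. Alvarez-Melis, V. Garg, and A. T. Kalai, "Why GANs are Overkill for NLP," arXiv:2205.09838, 2022.

[Ang] D. Angluin, "Learning Regular Sets from Queries and Counterexamples," *Information and Computation* 75 (1987).

[CaV] X. Cao and S. S. Vempala, "Provable Long-Range Benefits of Next-Token Prediction," arXiv:2512.07818, 2025.

[DRD] G. Delétang et al., "Language Modeling Is Compression," *International Conference on Learning Representations* (2024).

[FMG] M. Feder, N. Merhav, and M. Gutman, "Universal Prediction of Individual Sequences," *IEEE Transactions on Information Theory* 38 (1992).

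[GLS] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[HJW] Y. Han, T. Jiang, and Y. Wu, "Prediction from Compression for Models with Infinite Memory, with Applications to Hidden Markov and Renewal Processes," arXiv:2404.15454, 2024.

[HoJ] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[JKA] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire, "Contextual Decision Processes with Low Bellman Rank are PAC-Learnable," *International Conference on Machine Learning* (2017).

[KKM] S. M. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang, "Learning Hidden Markov Models Using Conditional Samples," arXiv:2302.14753, 2023.

[KMR] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie, "On the Learnability of Discrete Distributions," *Proceedings of the 26th Annual ACM Symposium on Theory of Computing* (1994).

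[KrV] P. Krishnan and J. S. Vitter, "Optimal Prediction for Prefetching in the Worst Case," *SIAM Journal on Computing* 27 (1998).

[LiM] A. Liu and A. Moitra, "Model Stealing for Any Low-Rank Language Model," arXiv:2411.07536, 2024.

[MMP] N. Mazor, A. Morgan, and R. Pass, "Language Modeling is Monotone Compression," arXiv:2610.11031, 2026.

[Rya] B. Ryabko, "Applications of Universal Source Coding to Statistical Analysis of Time Series," arXiv:0809.1226, 2008.

[SKL] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a Short Memory," *Proceedings of the 50th Annual ACM Symposium on Theory of Computing* (2018).

[TTV] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution," *Proceedings of the 24th IEEE Conference on Computational Complexity* (2009).

[ViK] J. S. Vitter and P. Krishnan, "Optimal Prefetching via Data Compression," *Proceedings of the 32nd Annual IEEE Symposium on Foundations of Computer Science* (1991).
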